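# EFFICIENCY OF RANDOM BALANCE AGAINST ALL STATIC AND SEQUENTIAL STRATEGIES IN SCREENING A TWO-LEVEL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A linear model has $t$ two-level carriers, of which a known number $s$ are significant, and IID finitely supported noise. Fix the model, let $t\to\infty$ and require the mean error probability to vanish. We prove that, whatever the coefficients and the noise, no sequential strategy finds the significant variables at more than twice the rate of the design filled in by tossing a fair coin. No static design exceeds that rate by a factor greater than $2/(e\ln 2)\approx1.0615$. The competitors may know the model, whereas the fair design with the test of maximal empirical Shannon information needs only $s$. The static constant is best possible for every $s$. The best sequential constant lies between $4/3$ and $2$. For the maximum likelihood test and error probabilities $t^{-o(1)}$ tending to zero, both comparisons hold uniformly over models varying with $t$, provided that $s\log s=o(\log t)$, or that the coefficients are equal and $s=t^{o(1)}$. Some such restriction is necessary. The method also extends Thomas's factor-of-two bound for multiple access with feedback from Gaussian to arbitrary IID additive noise.

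## INTRODUCTION. FORMULATION OF MAIN RESULTS.

A screening experiment must pick out the few factors that affect a response from many that do not. The Random Balance Method of Satterthwaite (1959) and Budne (1959) leaves the levels of all factors to chance. It was sharply criticized when it appeared, and a mathematical theory of screening grew out of attempts to justify it. Malyutov and Sadaka (1998) recount this history and prove that nothing is lost asymptotically by *analysing* a random design in ignorance of the model. We ask how much is lost by *designing* the experiment in ignorance of the model and of the outputs already observed.

The model is
$$z_i=\sum_{j=1}^s b_j\,x_i(\lambda_j)+\xi_i,\qquad x_i\in\{-1,1\}^t,\quad i=1,2,\dots\tag{1}$$
Here $b_1,\dots,b_s$ are nonzero reals and the errors $\xi_i$ are IID with a finitely supported distribution $p$. The sequence $\lambda=(\lambda_1,\dots,\lambda_s)$ of distinct elements of $[t]$ is uniformly distributed and independent of the errors. The set $A=\{\lambda_1,\dots,\lambda_s\}$ of significant variables (SV's) is sought, $s$ being known.

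A *sequential* strategy chooses each row $x_i$ from the earlier outputs, stops at a stopping time $N$ and announces a set $\hat A$. A *static* strategy has a fixed $N$ and chooses all rows beforehand. Both may be randomized and may depend on $(b_j)$ and $p$. The mean error probability (MEP) is $P(\hat A\ne A)$. The asymptotic rate (AR) of a sequence of strategies is $\liminf_{t\to\infty}\log t/EN$, with natural logarithms throughout. For a fixed model, $C_{\rm st}$ and $C_{\rm seq}$ denote the suprema of AR over static and over sequential strategies with MEP tending to zero.

The *fair design* has IID entries equal to $\pm1$ with probability $\frac12$. Let $U_1,\dots,U_s$ be independent fair signs, independent of $\xi\sim p$, and put
$$S_V=\sum_{j\in V}b_jU_j,\qquad I(V)=H(\xi+S_V)-H(\xi),\qquad R=\min_{\emptyset\ne V\subset[s]}\frac{I(V)}{|V|}.\tag{2}$$
Then $0<R\le\log2$. For a fixed model, the fair design has vanishing MEP at every rate below $R$ under the test $T_s$, which selects the $s$ columns having the largest empirical Shannon information with the output. This is Theorem 2.i of Malyutov and Sadaka (1998) for $\beta=\frac12$, where $\beta$ is the probability of the level $+1$. The test uses neither $(b_j)$ nor $p$.

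Much less was known about the competitors of this design. The number $C_{\rm st}$ is the value of a game in which one player chooses a mixture of parameters $\beta$ and the other chooses $V$ (Malyutov (1979), Malyutov and Mateev (1980)). Malyutov and Sadaka list the choice of $\beta$ as unsolved outside two extreme cases. Sequential search goes back to Lindström's (1975) problem on false coins and was studied for general responses by Malyutov and Tsitovich (1997). We know of no formula for $C_{\rm seq}$, and of no earlier bound on $C_{\rm seq}/R$ valid for all models (1) and independent of $s$. Aksoylar and Saligrama (2014) conjectured that, in the absence of a constraint on total power, adaptivity does not improve the order of the sample size in sparse recovery.

Our main result is the following.

**Theorem 1.** *i. For every model (1), every sequential strategy with MEP at most $\gamma$ satisfies*
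$$2R\cdot EN\ \ge\ (1-\gamma)\log(t/s)-2\log 2 .$$
*In particular, $C_{\rm seq}\le 2R$.*

*ii. For a fixed model and $0<\varepsilon<1$, strategies that never use more than $(1-\varepsilon)\log t/(2R)$ experiments have MEP tending to $1$.*

*iii. For every $\varepsilon>0$ there is a model (1) with $C_{\rm seq}\ge(\frac43-\varepsilon)R$.*

For static designs we find the exact constant. Put $\kappa=2/(e\log2)$, so that $1/\kappa\approx0.942$.

**Theorem 2.** *i. For every model (1), every static strategy with MEP at most $\gamma$ satisfies*
$$\kappa R\,N\ \ge\ (1-\gamma)\log\lfloor t/s\rfloor-\log2 .$$
*In particular, $R\le C_{\rm st}\le\kappa R$.*

*ii. For every $s$ and $\varepsilon>0$ there are two models (1) with the same $R$ and with $C_{\rm st}\ge(\kappa-\varepsilon)R$, such that any sequence of static designs with vanishing MEP in both has AR at most $R$. This holds even if the decision rule is told which model is true.*

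Thus the game for $\beta$ can be ignored at a loss of at most $5.8\%$ in rate, and no static design chosen without knowledge of the model has a better guarantee. Linearity matters. If the output only indicates whether all SV's are at level $+1$, the fair design has rate exponentially small in $s$, while sequential halving attains $(\log 2)/s$.

The inequalities above hold for finite $t$, so they also apply when the model changes with $t$. Let $D$ be the number of distinct rearrangements of $(b_1,\dots,b_s)$. Let $N_{\rm fair}$, $N_{\rm st}$, $N_{\rm seq}$ be the infima of $EN$ giving MEP at most $\gamma$ for the fair design with the maximum likelihood (ML) test, for static strategies and for sequential strategies. The ML-test uses the model.

**Theorem 3.** *i. For every model (1) and $\theta,\gamma\in(0,1)$, the fair design with the ML-test has MEP at most $\gamma$ if*
$$(1-\theta)RN\ \ge\ \log(tD)+(2+1/\theta)\log(5s/\gamma).$$

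*ii. Along any sequence of models (1) with $t\to\infty$, $\gamma\to0$ and $\log(sD/\gamma)=o(\log t)$,*
$$N_{\rm fair}\le(\kappa+o(1))N_{\rm st},\qquad N_{\rm fair}\le(2+o(1))N_{\rm seq}.$$

*iii. There are models (1) with $s\sim2\log^2t$ in which an errorless sequential strategy uses $O(\log t)$ experiments, while the fair design with $N\le(s-1)/4$ has MEP tending to $1$ under every test.*

**Remark.** The condition $\log(sD)=o(\log t)$ holds for arbitrary coefficients if $s\log s=o(\log t)$, and for equal coefficients if $s=t^{o(1)}$. Part i is an information-density bound of the kind developed by Scarlett and Cevher (2017), with constants independent of the model. Parts ii and iii show that, for two-level linear models, the fair design is optimal in order within this range but need not be beyond it.

**Relation to MAC theory.** The SV's act like the senders of a multiple access channel (MAC), and sequential choice of rows corresponds to feedback. Feedback can enlarge the capacity region (Gaarder and Wolf (1975), Cover and Leung (1981)). Thomas (1987) proved that it multiplies the total capacity by at most $s$ in general, and by at most $2$ for Gaussian noise under power constraints. Pombra and Cover (1994) and Ordentlich (1996) treated coloured Gaussian noise. For white Gaussian noise Kramer (2021) obtained the sharp factor, about $1.54$. These Gaussian bounds work through covariance matrices. Our argument uses an identity between distributions and needs no assumption on the law of the noise.

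**Theorem 4.** *Consider the MAC $Z=X_1+\dots+X_s+\xi$ with IID real noise of arbitrary law.*

*i. If $X_j\in\{-b_j,b_j\}$, then rates $r_1,\dots,r_s$ achievable with feedback satisfy $\sum_{j\in V}r_j\le2I(S_V\wedge S_V+\xi)$ for all $V$. Hence the halved rates are achievable without feedback.*

*ii. For real inputs under average power constraints, feedback at most doubles the total capacity.*

**Remark.** Disclosing some of the SV's is a standard step in lower bounds for screening. Disclosing random information in order to control dependence is also familiar; see El Alaoui and Montanari (2022). What we add is that, after a uniformly random subset of the SV's is disclosed, every output can be converted into an output of the fair design. Li (2026) uses a related change of signs to compare Rényi entropies of Bernoulli sums. Theorem 2 builds on the single-sender inequality of Majani and Rumsey (1991) and on its extremal Z-channel. The strategy in Theorem 1.iii follows the block cooperation of Cover and Leung.

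## NOTATIONS

| Symbol | Meaning |
|---|---|
| $[t]$ | the set $\{1,\dots,t\}$ |
| $V^c$ | the complement of $V$ in $[s]$ |
| $\lambda_V,\ U_V$ | the components with indices in $V$ |
| $H(X)$, $I(X\wedge Y)$ | entropy and mutual information |
| $h(\cdot)$ | the binary entropy function |
| $q_V$ | the distribution of $\xi+S_V$ |
| $f_0,f_1,\dots$ | unit coordinate vectors |

## 1. PRELIMINARIES

We use the chain rule, the data processing and Fano inequalities, and the coding theorems for a memoryless channel and a MAC; see Csiszár and Körner (1981).

**Channels with two inputs.**

**Theorem 1.1** (Majani and Rumsey (1991); see also Shulman and Feder (2004)). *For a channel with two inputs and finitely many outputs, the mutual information under any input distribution is at most $\kappa$ times that under the uniform one.*

**Lemma 1.2.** *Let $U$ be a fair sign, and let $Y$ take finitely many values, with conditional distributions $P_+,P_-$ given $U=\pm1$. Then*
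$$\frac14\sum\frac{(P_+-P_-)^2}{P_++P_-}\ \le\ I(U\wedge Y)\ \le\ \frac12\sum|P_+-P_-|,\tag{3}$$
*and for $0<\theta<1$*
$$E\,(2P(U|Y))^{-\theta}\le\exp\{-\theta(1-\theta)I(U\wedge Y)\}.\tag{4}$$

**Proof.** Put $y=E(U|Y)=(P_+-P_-)/(P_++P_-)$. Then $I(U\wedge Y)=E\psi(y)$, where
$$\psi(y)=\frac{(1+y)\log(1+y)+(1-y)\log(1-y)}2=\sum_{k\ge1}\frac{(2k-2)!}{(2k)!}y^{2k}.$$
The bounds $y^2/2\le\psi(y)\le|y|$ give (3). The conditional mean of $(2P(U|Y))^{-\theta}$ given $Y$ is
$$\frac{(1+y)^{1-\theta}+(1-y)^{1-\theta}}2=1-\theta(1-\theta)\sum_{k\ge1}\frac{\prod_{l=1}^{2k-2}(l+\theta)}{(2k)!}y^{2k}\le1-\theta(1-\theta)\psi(y).$$
Taking expectations gives (4). ∎

**Vector outputs.** In examples we take coefficients and errors in $\mathbb Z^d$. These are models of the form (1): a linear form with rationally independent coefficients embeds $\mathbb Z^d$ in $\mathbb R$, and the real output then determines the vector one.

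## 2. SEQUENTIAL SEARCH

The idea is clearest without noise. Choose $F\subset[s]$ uniformly at random and disclose $\lambda_j$, $j\notin F$, to an observer. The observer can compute
$$z_i-2\sum_{j\notin F}b_jx_i(\lambda_j)=\sum_{j\in F}b_jx_i(\lambda_j)-\sum_{j\notin F}b_jx_i(\lambda_j).$$
The strategy does not see $F$. So the right-hand side is distributed exactly as $S_{[s]}$, however dependent the strategy has made the levels. Each experiment therefore tells the observer at most $H(S_{[s]})$, while half of the SV's, on average, remain to be found. The next lemma is a pathwise form of this argument that includes noise.

Fix $V\subset[s]$ with $v=|V|\ge1$. For $w$ in the support of $p$ put
$$g(w)=\log p(w)-E\log q_V(w+S_V).$$
This is finite because $q_V(w+S_V)\ge2^{-v}p(w)$, and $Eg(\xi)=I(V)$.

**Lemma 2.1.** *For any strategy that stops almost surely, the sum $G=\sum_{i\le N}g(\xi_i)$ satisfies*
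$$Ee^{-G}\le1,\qquad E\big[e^{-G}\mathbf 1\{\hat A=A\}\big]\le(t/s)^{-v/2}.\tag{5}$$

**Proof.** By conditioning on the randomization we may assume the strategy deterministic. A complete record $\mathbf z=(z_1,\dots,z_N)$ then determines the rows and $\hat A$. For $F\subset V$ define
$$c_i^F=\sum_{j\notin V}b_jx_i(\lambda_j)+2\sum_{j\in V\setminus F}b_jx_i(\lambda_j),\qquad Q_F(\mathbf z|\lambda)=\prod_{i\le N}q_V(z_i-c_i^F).$$
As a function of $(\mathbf z,\lambda)$, $Q_F$ does not depend on $\lambda_F$. Each factor is a probability distribution in $z_i$ given the earlier outputs, and no complete record is a proper initial segment of another. Hence $\sum_{\mathbf z}Q_F(\mathbf z|\lambda)\le1$.

The true conditional probability of the observed record is $\prod_{i\le N}p(\xi_i)$. Let $\rho_F$ be the ratio of $Q_F$ to this probability. Then $E\rho_F\le1$.

Put $k=|F|$. Given $\lambda_{F^c}$, the set $\{\lambda_j:j\in F\}$ is uniform over $\binom{t-s+k}{k}\ge(t/s)^k$ possibilities. For each fixed $\mathbf z$, at most one of them gives $A=\hat A(\mathbf z)$. Averaging first over $\lambda_F$, we get
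$$E\big[\rho_F\mathbf 1\{\hat A=A\}\big]\le E_\lambda\sum_{\mathbf z}Q_F(\mathbf z|\lambda)\mathbf 1\{\hat A(\mathbf z)=A\}\le(t/s)^{-|F|}.\tag{6}$$

On the observed record,
$$z_i-c_i^F=\xi_i+\sum_{j\in F}b_jx_i(\lambda_j)-\sum_{j\in V\setminus F}b_jx_i(\lambda_j).$$
As $F$ runs over the subsets of $V$, the signs multiplying $(b_j)_{j\in V}$ run over $\{-1,1\}^V$ exactly once, whatever the row $x_i$ is. Consequently
$$2^{-v}\sum_{F\subset V}\log\rho_F=-G .$$
The average of $|F|$ is $v/2$, so the inequality of arithmetic and geometric means yields
$$e^{-G}\le2^{-v}\sum_F\rho_F,\qquad (t/s)^{v/2}e^{-G}\le2^{-v}\sum_F(t/s)^{|F|}\rho_F .$$
Together with $E\rho_F\le1$ and (6), this proves (5). ∎

**Proof of Theorem 1**

In parts i and ii choose $V$ with $I(V)=vR$.

*i.* We may assume $EN<\infty$. Wald's identity for the filtration generated by $\lambda$, the randomization and $\xi_1,\dots,\xi_i$ gives $EG=vR\,EN$. Let $\pi=P(\hat A=A)\ge1-\gamma$. Apply Jensen's inequality to (5), conditionally on success and on failure:
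$$E[G\mathbf 1\{\hat A=A\}]\ge\pi\log\pi+\frac{\pi v}2\log\frac ts,\qquad E[G\mathbf 1\{\hat A\ne A\}]\ge(1-\pi)\log(1-\pi).$$
Adding, we obtain $vR\,EN\ge\frac12(1-\gamma)v\log(t/s)-\log2$. Multiply by $2/v$.

*ii.* Add idle experiments so that $N=\lfloor(1-\varepsilon)\log t/(2R)\rfloor$. By (5),
$$P(\hat A=A)\le P\big(G>(1+\varepsilon)NvR\big)+e^{(1+\varepsilon)NvR}(t/s)^{-v/2}.$$
The first term vanishes by the law of large numbers. The second is at most $s^{v/2}t^{-\varepsilon^2v/2}$.

*iii. The model.* Let $n\ge3$, and let $K$ have the triangular distribution $P(K=k)=(n-|k|)_+/n^2$, $k\in\mathbb Z$. Put $c=I(U\wedge U+K)$ for an independent fair sign $U$. At the outputs with $1\le|k|\le n-1$ we have $|P_+-P_-|=2/n^2$ and $P_++P_-=2(n-|k|)/n^2$. The only other nonzero differences have modulus $1/n^2$ and occur at $k=\pm n$. By (3),
$$n^{-2}\log n\le c\le2/n .$$

Now let $Y=(U+U')/2+K$, with another independent fair sign $U'$. The distributions of $Y$ given $UU'=1$ and given $UU'=-1$ differ only at $0$ and $\pm n$, by $2/n^2$ in total. Hence, again by (3),
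$$I(U,U'\wedge Y)=I(UU'\wedge Y)+\frac c2\le c\Big(\frac12+\frac1{\log n}\Big).\tag{7}$$

Put $m=\lfloor(\log2)/c\rfloor+2$, $s=2m$ and $L=ns$. Take the coefficients $b_{2j-1}=b_{2j}=f_0+f_j\in\mathbb Z^{m+1}$, $j\in[m]$. The error has independent coordinates. Coordinate $j\ge1$ is distributed as $2K$, and coordinate $0$ is uniform on $\{4,8,\dots,4L\}$.

Coordinate $0$ of the output takes at most $2L+s$ values, and its residue modulo $4$ reveals the product of the levels of all SV's. By subadditivity of entropy, (7) and $mc\le\log2+2c$,
$$2mR\le I([s])\le\log\Big(2+\frac1n\Big)+mc\Big(\frac12+\frac1{\log n}\Big)=\frac32\log2+o(1)\qquad(n\to\infty).$$
It remains to show that $C_{\rm seq}\ge(\log2)/m$ for each $n$.

*The preliminary stage.* Fix $\delta>0$. Divide $[t]$ into a fixed number of nearly equal classes, so many that for large $t$ the SV's lie in different classes with probability at least $1-\delta$. Compare the row of all $+1$ with the row that is $-1$ exactly on one class. The mean outputs differ by twice the sum of the coefficients in that class, which is an integer vector. A number of repetitions independent of $t$ therefore finds all these sums with probability at least $1-\delta$. For each $j$ we then know two classes, called first and second, each containing one SV of pair $j$ and no other SV.

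*The main stage.* Fix an integer $d$ and put $k=\lceil(\log_2t)/d\rceil$. Label the variables by distinct $\pm1$ words, each made of $d$ pieces of length $k$. Since $(m-1)c>\log2$, the channel $u\mapsto u+K$ has a code with $2^k$ words of length $(m-1)k$ and maximal error probability tending to zero. Index its words by the possible pieces.

Perform $d+1$ rounds, each consisting of $m$ slots of $k$ experiments. Let $\eta_{l,j}\in\{-1,1\}^k$ be the products read from coordinate $0$ in slot $j$ of round $l$. The variables in the two classes of pair $j$ are set as follows.

1. In slot $j$ of round $l\le d$, each variable runs through the $l$-th piece of its label.
2. In the other $m-1$ slots of round $l+1$, each variable of the first class runs through the codeword of its $l$-th piece.
3. In those same slots, each variable of the second class runs through the codeword of the coordinatewise product of its $l$-th piece with $\eta_{l,j}$.

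All remaining levels are $+1$.

We claim that the two SV's of each pair have equal levels outside their own slot. This is true in round $1$. If it is true in round $l$, the other pairs cancel from the product in slot $j$, so $\eta_{l,j}$ is the product of the $l$-th pieces of the two SV's of pair $j$. Rules 2 and 3 then give both SV's the same codeword in round $l+1$, which proves the claim.

Coordinate $j$ of the output, divided by $2$, is this codeword passed through the channel $u\mapsto u+K$. Decoding gives the $l$-th piece of the first SV, and $\eta_{l,j}$ gives that of the second. The MEP is at most $2\delta+o(1)$ and $N=(d+1)mk+O(1)$. Letting $\delta\to0$ and $d\to\infty$ slowly with $t$ gives AR equal to $(\log2)/m$. ∎

## 3. STATIC SEARCH

In a static design the levels of different SV's are essentially independent, but they may be biased. The point is that the losses allowed by Theorem 1.1 do not compound.

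**Lemma 3.1.** *Let $X_j$, $j\in V$, be independent signs with arbitrary distributions, independent of $\xi$. Then*
$$H\Big(\xi+\sum_{j\in V}b_jX_j\Big)-H(\xi)\le\kappa I(V).$$

**Proof.** Renumber so that $V=[v]$, and take the $U_j$ independent of everything else. Put
$$W_j=\xi+\sum_{k<j}b_kU_k+\sum_{j<k\le v}b_kX_k .$$
We replace the $X_j$ by the $U_j$ one at a time. At step $j$,
$$\begin{aligned}H(W_j+b_jX_j)-H(W_j+b_jU_j)&=I(X_j\wedge W_j+b_jX_j)-I(U_j\wedge W_j+b_jU_j)\\&\le(\kappa-1)\,I(U_j\wedge W_j+b_jU_j)\\&\le(\kappa-1)\,I(U_j\wedge\xi+S_{[j]})\\&=(\kappa-1)\big(I([j])-I([j-1])\big).\end{aligned}$$
The first inequality is Theorem 1.1. The second is data processing, since $\sum_{k>j}b_kX_k$ is independent added noise. Both sides telescope when summed over $j$, which gives
$$H\Big(\xi+\sum_{j\in V} b_jX_j\Big)-H(\xi+S_V)\le(\kappa-1)I(V).$$
Add $I(V)$ to both sides. ∎

**Proof of Theorem 2**

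*i.* Put $M=\lfloor t/s\rfloor$. Generate $\lambda$ by choosing disjoint $M$-sets $B_1,\dots,B_s$ uniformly at random, and then choosing each $\lambda_j$ uniformly and independently in $B_j$. By symmetry this gives the required distribution. Let $\Omega$ consist of these sets, the design and any other randomization. Given $\Omega$, a correct $\hat A$ determines $\lambda$. For every $V$ with $|V|=v\ge1$, Fano's inequality gives
$$\begin{aligned}(1-\gamma)v\log M-\log2&\le I(\lambda_V\wedge z_1,\dots,z_N\mid\lambda_{V^c},\Omega)\\&\le\sum_{i=1}^N\Big[H\Big(\xi_i+\sum_{j\in V}b_jx_i(\lambda_j)\,\Big|\,\Omega\Big)-H(\xi)\Big].\end{aligned}\tag{8}$$
Given $\Omega$, the signs $x_i(\lambda_j)$, $j\in V$, are independent. By Lemma 3.1 the last sum is at most $N\kappa I(V)$. Choose $V$ with $I(V)=vR$ and divide by $v$. The inequality $R\le C_{\rm st}$ was quoted in the introduction, and it also follows from Theorem 3.i.

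*ii.* Let $P(K=k)$ be proportional to $(1-\delta)^k$ for $0\le k\le L$. Put $J(\beta)=I(X\wedge2K-X)$, where $X$ is an independent sign with $P(X=1)=\beta$.

The smallest output occurs only for $X=1$, and the largest only for $X=-1$. All other outputs have the same likelihood ratio and can be merged without changing $J$. As $L\to\infty$, the conditional probabilities of the two extreme outputs tend to $\delta$ and $0$. Hence
$$J(\beta)\to h(\beta\delta)-\beta h(\delta)=\delta\beta\log(1/\beta)+O(\delta^2).$$
For small $\delta$ and then large $L$, we get $J(1/e)\ge(\kappa-\varepsilon)J(1/2)$.

In the first model take $b_j=-f_j\in\mathbb Z^s$, and let the error have independent coordinates distributed as $2K$. In the second take $b_j=f_j$ and the same error. Both have $R=J(1/2)$, and negating the design shows that they have the same $C_{\rm st}$.

Use as columns the words of a code for the channel $x\mapsto2K-x$, of rate close to $J(1/e)$ and with vanishing maximal error probability. In the first model, output coordinate $j$ then identifies $\lambda_j$. Thus $C_{\rm st}\ge J(1/e)\ge(\kappa-\varepsilon)R$.

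Finally, suppose that one design has MEP at most $\gamma$ in both models. Let $\beta_i$ be the proportion of $+1$ in row $i$ within $B_1$. With $V=\{1\}$, the last sum in (8) equals $\sum_iEJ(\beta_i)$ in the first model and $\sum_iEJ(1-\beta_i)$ in the second. Averaging the two inequalities and using the concavity of $J$, we obtain
$$(1-\gamma)\log M-\log2\le NJ(1/2)=NR .$$
So the AR is at most $R$ when $\gamma\to0$. ∎

## 4. MODELS VARYING WITH THE NUMBER OF VARIABLES

Put $Z=\xi+S_{[s]}$. For a linear order $\omega$ on $[s]$, let $\omega(j)$ be the set of predecessors of $j$, and put $w_\omega(j)=I(U_j\wedge Z\mid U_{\omega(j)})$. The next lemma is the usual representation of MAC rates by mixtures of successive decoding orders (compare Tse and Hanly (1998)).

**Lemma 4.1.** *There is a distribution $\mu$ on orders with $E_\mu w_\omega(j)\ge R$ for every $j$.*

**Proof.** Given weights $\alpha_j\ge0$, choose an order along which they do not decrease. For $u\ge0$ the set $T=\{j:\alpha_j>u\}$ is a final segment, so the chain rule gives $\sum_{j\in T}w_\omega(j)=I(T)\ge R|T|$. Integration over $u$ gives $\sum\alpha_jw_\omega(j)\ge R\sum\alpha_j$. The minimax theorem for finite games now provides $\mu$. ∎

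**Proof of Theorem 3**

*i.* By symmetry of the fair design we may assume $\lambda_j=j$. Put $\delta=\gamma/5$ and $a=s/\delta$. Then
$$\sum_{V\ne\emptyset}a^{-|V|}=(1+\delta/s)^s-1\le2\delta.\tag{9}$$
For an $s$-set $B$, let $\ell_B$ be the probability of the observed outputs, averaged over the $D$ assignments of the coefficients to $B$. The ML-test maximizes $\ell_B$, and we count ties as errors. Put
$$P_V=\prod_{i=1}^Nq_V\Big(z_i-\sum_{j\in V^c}b_jx_i(j)\Big),\qquad L_V=\log(P_\emptyset/P_V).$$
Then $\ell_A\ge P_\emptyset/D$, and $P_V$ is the conditional probability of the outputs given all columns outside $V$.

If $A\setminus B=V$, then $\ell_B$ is a probability distribution on output sequences that depends only on those columns. Hence $E[\ell_B/P_V]\le1$. There are at most $t^{|V|}$ such sets $B$. By Markov's inequality and (9), with probability at least $1-2\delta$,
$$\ell_B<(at)^{|V|}P_V\quad\text{for all }B\ne A,\text{ where }V=A\setminus B.\tag{10}$$

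We now bound all the $L_V$ from below by means of only $s$ sums. Draw IID orders $\omega_1,\dots,\omega_N$ from $\mu$, independently of the experiment, and put
$$\sigma_j=\sum_{i=1}^N\log\Big(2P\big(x_i(j)\mid z_i,\,x_i(\omega_i(j))\big)\Big).$$
The conditional probabilities are those of $(U_1,\dots,U_s,Z)$, taken to be $\frac12$ when the condition has probability zero. Apply (4) with $U=U_j$ and $Y=(\omega,Z,U_{\omega(j)})$. By Lemma 4.1 and the hypothesis,
$$P\big(\sigma_j\le\log(a^2tD)\big)\le\exp\{\theta\log(a^2tD)-\theta(1-\theta)NR\}\le1/a .$$
So with probability at least $1-\delta$,
$$\sigma_j>\log(a^2tD)\quad\text{for all }j.\tag{11}$$

By Bayes' formula, $\exp\{\sum_{j\in V}\sigma_j-L_V\}$ is a product of $N$ independent copies of
$$\frac{\prod_{j\in V}P(U_j\mid Z,U_{\omega(j)})}{P(U_V\mid Z,U_{V^c})}.$$
For fixed $\omega$, $Z$ and $U_{V^c}$, the numerator sums to $1$ over the values of $U_V$, as one sees by summing out the variables from last to first. The ratio therefore has mean at most $1$. By Markov's inequality and (9), with probability at least $1-2\delta$,
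$$L_V>\sum_{j\in V}\sigma_j-|V|\log a\quad\text{for all }V\ne\emptyset.\tag{12}$$

If (10), (11) and (12) all hold, then $L_V>|V|\log(atD)$ for all $V\ne\emptyset$. It follows that $\ell_A\ge P_\emptyset/D>(at)^{|V|}P_V>\ell_B$ for every $B\ne A$. Hence the MEP is at most $5\delta=\gamma$.

*ii.* Take $\theta=(\log(5s/\gamma)/\log t)^{1/2}$ in part i. Since $R\le\log2$, rounding $N$ up is harmless, and $RN_{\rm fair}\le(1+o(1))\log t$. Theorems 1.i and 2.i show that both $2RN_{\rm seq}$ and $\kappa RN_{\rm st}$ are at least $(1-o(1))\log t$.

*iii.* Let $m=\lfloor\log^2t\rfloor$ and $s=2m+1$. The coefficients, in $\mathbb Z^{m+1}$, are the pairs $f_j,\ f_j+f_0$ for $j\in[m]$, and $b_s=f_0$. Coordinates $1,\dots,m$ have no error. The error in coordinate $0$ is uniform on $\{4,\dots,4L\}$, with $L=ts^2$. The residue of that coordinate modulo $4$ is equivalent to the product of the levels of $\lambda_s$ and of the second SV of each pair.

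There is a design with $\lfloor4\log_2t\rfloor+1$ rows in which distinct pairs of columns have distinct sums. Indeed, in a fair design each of fewer than $t^4$ possible coincidences occurs in a given row with probability at most $\frac12$. This design finds the $m$ unordered pairs. Now hold these $2m$ variables at $+1$ and give the others distinct columns of length $\lceil\log_2t\rceil$. The products identify $\lambda_s$ without error.

Consider next the fair design with $N\le m/2$, and disclose the unordered pairs. Coordinates $1,\dots,m$ then add nothing. Up to an error $Ns/L\le1/t$ in total variation, coordinate $0$ can be simulated from the vector of products.

For each pair, multiply its two columns coordinatewise. The $m$ resulting vectors are independent and uniform in the group $\{-1,1\}^N$, so they generate it with probability at least $1-2^{N-m}$. The orders within the pairs are fair, independent, and independent of $\lambda_s$. When the group is generated, the vector of products is therefore uniform and independent of $\lambda_s$. Thus
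$$P(\hat A=A)\le2^{-m/2}+\frac1{t-2m}+\frac1t\to0.\qquad∎$$

## 5. ADDITIVE MAC WITH FEEDBACK

**Proof of Theorem 4**

Let $W=(W_1,\dots,W_s)$ be the independent messages. The input $X_{ij}$ of sender $j$ at time $i$ is a function of $W_j$ and $Z_1,\dots,Z_{i-1}$. Choose $F\subset V$ uniformly, independently of the transmission, and put
$$Y_i=\sum_{j\in F}X_{ij}-\sum_{j\in V\setminus F}X_{ij},\qquad T_i=(F,W_{F^c},Z_1,\dots,Z_{i-1}).$$
The difference $Z_i-(Y_i+\xi_i)$ is a function of $T_i$. Also $Y_i$ is a function of $(W,T_i)$, which is independent of $\xi_i$. Apply Fano's inequality to $W_F$ given $W_{F^c}$ and average over $F$:
$$\frac N2\sum_{j\in V}r_j-o(N)\le\sum_{i=1}^NI(W\wedge Z_i\mid T_i)\le\sum_{i=1}^NI(Y_i\wedge Y_i+\xi_i).$$

In case i each $Y_i$ is distributed as $S_V$, which proves the bound. The halved rates lie in the region achieved without feedback by independent fair inputs.

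In case ii take $V=[s]$, and let $P_1,\dots,P_s$ be the powers. The inputs are independent of $F$, so $EY_i^2=\sum_jEX_{ij}^2$. The single-sender capacity $C(P)=\sup\{I(Y\wedge Y+\xi):EY^2\le P\}$ is concave and nondecreasing. Hence $\sum r_j\le2C(\sum P_j)$. Without feedback, the total rate $C(\sum P_j)$ is attained by time division in the proportions $P_j/\sum_kP_k$. ∎

**Remark.** We have not determined the supremum of $C_{\rm seq}/R$ over models (1); Theorem 1 places it in $[\frac43,2]$. Theorem 2 bounds the value of the game for $\beta$ sharply in terms of $R$, but it does not find the optimal mixture for a given model. All the comparisons count experiments and leave the computing cost of the tests unchanged.
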